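# Computing a square-root factor of a controllability Gramian with all rounding errors thrown back on the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square-root factor of the controllability Gramian of a dense pair $(A,B)$ is computed in floating-point arithmetic so that the output is an exact factor for another time-invariant pair $(A+\Delta A,B+\Delta B)$. For the unit horizon, $\|\Delta A\|\le\varepsilon$ and $\|\Delta B\|\le\varepsilon\rho\|B\|$. Here $\rho$ is a growth factor read off from the output, and $\varepsilon$, assumed to be at most one, is the unit round-off $u$ times a fixed polynomial in the dimension $n$, $\|A\|$ and $\log(1/u)$. The cost is cubic in $n$ when $\|A\|$, $u$ and the number of inputs are fixed. If $\|A\|\le1$ and the square controllability matrix is well conditioned, every eigenvalue of the Gramian is obtained to high relative accuracy.

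For the infinite horizon, that is, for the Lyapunov equation, the relative backward errors are at most $u$ times a polynomial in $n$ and $\log(1/u)$, with no growth factor, provided that $A$ stays Hurwitz under perturbations of this size. The cost is then $O(n^4\log(1/u))$. Neither backward error bound depends on the conditioning of the Gramian. Overflow and underflow are excluded, and the polynomials are not optimized.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ and $0\ne B\in\mathbb R^{n\times m}$, with $m\le n$. The subject of this article is the computation of the Gramians
$$
G(A,B)=\int_0^1e^{At}BB^*e^{A^*t}\,dt,\qquad G_\infty(A,B)=\int_0^\infty e^{At}BB^*e^{A^*t}\,dt .
$$
The second is defined for Hurwitz $A$ and solves $AX+XA^*+BB^*=0$. Square-root filters and balancing algorithms need these matrices in the factored form $U^*U$.

Stillfjord and Tronarp [17] obtain a factor of $G$ from a Legendre expansion followed by a doubling recursion. They show that, in exact arithmetic, the result corresponds to small *time-dependent* perturbations in a lifted problem, and they consider a backward error for $G$ itself to be seemingly out of reach. The question taken up here is whether the floating-point output $\widehat U$ of some algorithm satisfies
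$$
\widehat U^*\widehat U=G(A+\Delta A,B+\Delta B)\tag{1.1}
$$
with small constant matrices $\Delta A$ and $\Delta B$. If so, every quantity determined by $\widehat U^*\widehat U$, such as a minimal control energy or a log-determinant, is exact for one and the same nearby system.

### 1.1 Computational issues

Property (1.1) is much stronger than normwise accuracy, because the singular values of a Gramian factor are forced to decay. Let $m=1$, $\lambda\ge0$ and $F(t)=e^{At}B$, and let $\mathcal W$ be convolution with $e^{-\lambda t}$ on $[0,1]$. Then $F=e^{-\lambda t}B+(A+\lambda I)\mathcal WF$. Iterating $k$ times writes $F$ as a term of rank at most $k$ plus $(A+\lambda I)^k\mathcal W^kF$. Since $\|\mathcal W^k\|\le1/k!$,
$$
\sigma_{k+1}(U)\le\frac{\|A+\lambda I\|^k}{k!}\,\sigma_1(U).\tag{1.2}
$$
A factor satisfying (1.1) must reproduce this decay far below the level of round-off. The doubling recursion need not do so.

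**Proposition 1.1.** *Let $s\ge1$, $n=2^{s+3}$, $A=-I$ and $B=(1,\dots,1)^*$. Run the algorithm of [17] with $s$ doublings, as it prescribes in double precision. For some rounding errors of relative size $u$, every solution of (1.1) has*
$$
\|\Delta A\|\ge\big(k!\,(u/4)^s\big)^{1/k},\qquad k=2^s-1 .
$$

*Proof.* The initial Gramian is a multiple of $BB^*$. Doubling number $j$ stacks $\varphi_jU_j$ on $U_j$, for a scalar $\varphi_j\in[0.6,1]$. Let column $i$ of $\varphi_jU_j$ receive the relative error $u$ or $-u$ according to the $j$th binary digit of $i-1$, and let all other operations be exact. Up to a common factor, the nonzero singular values of the output are those of the Kronecker product of the $s$ matrices
$$
\begin{bmatrix}1&1\\ \varphi_j(1+u)&\varphi_j(1-u)\end{bmatrix}.
$$
Each has $\sigma_2/\sigma_1\ge|\det|/\|\cdot\|_F^2\ge u/4$. Now apply (1.2), with $\lambda=1$, to the perturbed pair. ∎

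For $u=2^{-53}$, this worst-case bound exceeds $10^{-4}$ when $n=128$ and exceeds $5$ when $n=1024$.

### 1.2 Contribution

Let $a\ge\|A\|$ be a positive integer, and put
$$
q=\lceil\log_2(1/u)\rceil,\qquad\Lambda=n+a+q,\qquad\varepsilon=\Lambda^{c_0}u,
$$
where $c_0$ is an absolute constant. Assume that $\varepsilon\le1$. Three results are proved.

1. A deterministic algorithm, running entirely in working precision, achieves (1.1) for every pair, with
$$
\|\Delta A\|\le\varepsilon,\qquad\|\Delta B\|\le\varepsilon\rho\|B\|,\qquad\rho=\max(1,\|\widehat U\|/\|B\|)
$$
(Theorem 3.9). No controllability, stability or normality is assumed. The factor $\rho$ is moderate unless $e^{At}$ becomes large on $[0,1]$.
2. Suppose that $\|A\|\le1$, that $m$ divides $n$, and that the square controllability matrix is well conditioned. Then all eigenvalues of $G$ are obtained to high relative accuracy (Theorem 4.1).
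3. A variant computes a factor of $G_\infty$ with relative backward errors that involve neither $\rho$ nor $\|A\|$. It requires only that $A$ remain Hurwitz under perturbations of the size of the backward error (Theorem 5.2).

The number of bits lost is thus $O(\log\Lambda)+\log_2\rho$. By (1.2), resolving the smallest singular value through normwise accuracy alone takes at least $\log_2(n-1)!$ bits when $m=1$ and $\|A\|\le1$.

Section 2 describes the algorithm. Sections 3 and 4 contain the backward and forward error analyses, Section 5 treats the infinite horizon, and Section 6 concludes.

### 1.3 Related work

**Finite horizon Gramians.** Doubling formulae go back to Van Loan [19]. The discretization used below is the Petrov–Galerkin method of Moore [16] that is employed in [17], but at a high degree and without doubling. Trélat and Zuazua [18] describe the graded spectrum of $G$ for short horizons.

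**Lyapunov solvers.** The methods of Bartels and Stewart [1] and Hammarling [11] are the standard dense solvers. Higham [13] showed that the backward error of an approximate solution can exceed its relative residual by an arbitrary factor. The amplification is governed by the conditioning of the solution, which Fasi and Hashemi [9] have recently studied. For a right-hand side of low rank the solution is typically exponentially ill conditioned [2]. Section 5 moreover requires the perturbed right-hand side to keep the form $(B+\Delta B)(B+\Delta B)^*$. No earlier algorithm with such a guarantee for general dense pairs appears to be known, on either horizon.

**High relative accuracy.** For diagonal $A$ and $m=1$, $G_\infty$ is a Cauchy matrix and can be factored accurately [6, 12]. The use of multiplicative errors and graded factors follows [7, 8]. Regenerating a trailing matrix from its displacement generators is the idea behind the generalized Schur algorithm [10].

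## 2 Sketch of algorithm

### 2.1 Conventions

Every arithmetic operation and square root has relative error at most $u$, and there is no overflow or underflow. The QR, Cholesky, singular value, symmetric eigenvalue and Schur decompositions are used as primitives. They have their customary operation counts, and normwise backward errors bounded by $u$ times a polynomial in the dimension. The Bartels–Stewart method has a relative residual of the same size [14, Chapter 16].

Matrix norms are spectral norms. The notation $x\lesssim y$ means $x\le\Lambda^cy$ for an absolute constant $c$, and $\mathcal O(\eta)$ denotes a matrix of norm $\lesssim\eta$. An ordinary $O$ is used for operation counts. The exponents never depend on a loop index. The constant $c_0$ is chosen last, so any quantity $\lesssim\sqrt u$ may be taken as small as needed. The parameters are
$$
\mu=8a,\qquad r=n+20a+q,\qquad d=100r,\qquad p=md .
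$$

A *grading* is a matrix $\Sigma=\operatorname{diag}(\sigma_i)$ with $\sigma_1\ge\dots\ge\sigma_n>0$. The following fact is used repeatedly.

> **(T)** The map $L\mapsto\Sigma L\Sigma^{-1}$ enlarges no entry of a lower triangular matrix. The map $R\mapsto\Sigma^{-1}R\Sigma$ enlarges no entry of an upper triangular matrix.

Suppose that $\widetilde A=\Sigma\widetilde N\Sigma^{-1}+\nu I$ has norm $\lesssim1$, and that $\widehat A$ and $N$ approximate $\widetilde A$ and $\widetilde N$ to within $\mathcal O(\eta)$, where $u\le\eta\le1$. To *merge* $N$ with $\widehat A$ is to overwrite the strict upper triangle of $N$ by that of $\Sigma^{-1}\widehat A\Sigma$. By (T), the result is accurate in both coordinate systems:
$$
N-\widetilde N=\mathcal O(\eta),\qquad\Sigma(N-\widetilde N)\Sigma^{-1}=\mathcal O(\eta).\tag{2.1}
$$

### 2.2 A Sylvester equation for the trajectory

Let $P_k$ be the Legendre polynomials on $[0,1]$ with $P_k(1)=1$, and let $\phi_k=\sqrt{2k+1}\,P_k$. A function $F=\sum F_k\phi_k$ with values in $\mathbb R^{n\times m}$ is identified with the matrix $[F_0,F_1,\dots]$. Thus $G(A,B)=FF^*$ for $F=e^{At}B$, and polynomials of degree less than $d$ are $n\times p$ matrices.

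For scalar polynomials $f$ of degree less than $d$, regarded as row vectors, define a matrix $\Omega_0$ and a row vector $v$ by
$$
f\Omega_0=f'-f(0)P_d',\qquad v=-P_d' .
$$
Put $\Omega=\Omega_0\otimes I_m$ and $C=v\otimes I_m$. The trajectory $e^{Nt}y$ is discretized by
$$
X\Omega-NX=yC,\qquad\text{that is,}\qquad X'-NX=(X(0)-y)P_d'.\tag{2.2}
$$
As $d$ is even, integration by parts gives $fv^*=f(0)-f(1)$ and, for real $f$, $f\Omega_0f^*=\frac12(f(1)-f(0))^2$. Hence
$$
\Omega+\Omega^*=C^*C,\qquad\text{and the last block of $C$ is }-2\sqrt{2d-1}\,I_m.\tag{2.3}
$$
The entries of $\Omega$ and $C$ are explicit, and both norms are $\lesssim1$.

### 2.3 The initial approximation

The damped trajectory $e^{(A-\mu I)t}B$ is computed first, one singular value at a time. Start from $(A_1,\Omega_1,B_1,C_1)=(A,\Omega+\mu I,B,C)$, and perform the following *deflation* for $k=1,\dots,n$.

- Approximate the solution $X_k$ of
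$$
X_k\Omega_k-A_kX_k=B_kC_k.\tag{2.4}
$$
Compute its largest singular value $\sigma_k$, and signed Householder reflectors $V_k,W_k$ whose first columns are the corresponding singular vectors.
- Delete the first row and column of $V_k^*A_kV_k$ and of $W_k^*\Omega_kW_k$, the first row of $V_k^*B_k$, and the first column of $C_kW_k$. This gives the data of stage $k+1$. If $k<n$ and $B_{k+1}=0$, replace one of its entries by $u\|B_k\|$.

The rest of $X_k$ is discarded and recomputed from the smaller equation. This keeps the errors of stage $k$ proportional to $\sigma_k$. Let $V$ and $W$ be the products of the reflectors, padded with identities.

### 2.4 Removing the shift

The shift is reduced to zero in unit steps, while a representation of the following kind is maintained.

**Definition 2.1.** Stored matrices $(\widehat A,\Sigma,Y)$ *represent* a pair $(\widetilde A,\widetilde B)$ at shift $\nu\in[0,\mu]$ with error $\eta$ if $\Sigma$ is a grading, the singular values of $Y\in\mathbb R^{n\times p}$ lie in $[1/2,2]$, $\|\widetilde A\|\le2a$, and
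$$
\|\widehat A-\widetilde A\|\le\eta,\qquad\big\|Y-\Sigma^{-1}e^{(\widetilde A-\nu I)t}\widetilde B\big\|\le\eta .
$$

**Algorithm 1.** Here $^+$ denotes the pseudoinverse, and $Z(\cdot)$ is the linear map of Lemma 3.2.

1. Run the deflation. Let $\Sigma=\operatorname{diag}(\sigma_k)$, $Q=V$ and $\widehat A=Q^*AQ$, and let $Y$ be the first $n$ rows of $W^*$. Permute so that $\Sigma$ is a grading.
2. For $\nu=\mu-1,\dots,0$:
   - (a) Replace $Y$ by the part of degree less than $d$ of the Legendre series of $e^tY$.
   - (b) With $\Sigma_+,S,T$ from Lemma 3.6, set $(\Sigma,Y,\widehat A,Q)\leftarrow(\Sigma_+,TY,S\widehat AS^*,QS^*)$.
   - (c) Compute $[N,\ y]=Y\Omega\begin{bmatrix}Y\\C\end{bmatrix}^+$, merge $N$ with $\widehat A$, and set $\widehat A\leftarrow\Sigma N\Sigma^{-1}+\nu I$.
   - (d) Compute $D=Y\Omega-NY-yC$, and set $Y\leftarrow Y+YZ(Y^+D)$.
3. Compute the lower Cholesky factor $H$ of $YY^*$. Return $\widehat U^*=\big(Q(\Sigma H\Sigma^{-1})\big)\Sigma$.

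The matrix of step (a) is obtained to within $\mathcal O(u)$ from $q$ Taylor terms in the tridiagonal matrix of multiplication by $t$.

## 3 Backward error analysis

### 3.1 The discretization error

The discretization has to be accurate in every direction of the state space, however weakly that direction is reached.

**Lemma 3.1.** *Let $N\in\mathbb R^{n\times n}$ have spectral radius at most $r/2$, and let $F=e^{Nt}y$. Then (2.2) has a unique solution $X$. With $X_{\rm last}$ its last block, every row vector $x$ satisfies*
$$
\|x(X-F)\|\le u\|xF\|,\qquad\|xX_{\rm last}\|\le u\|xF\| .
$$

*Proof.* The columns of $y$ decouple, so let $m=1$. Put
$$
\theta=\sum_{j\ge d-1}r^j/j!\le200(e/100)^d\le30^{-d}.
$$
First let $|z|\le r$ and $f(\Omega_0-zI)=\beta v$. Write $(f(0)-\beta)P_d=\tau\phi_d$, and let $\mathcal V$ be integration from $0$. Solving the differential equation gives
$$
f=\beta e^{zt}+\tau(\phi_d+w),\qquad w=\sum_{j\ge1}z^j\mathcal V^j\phi_d .
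$$
For $k\ge1$ one has $\mathcal V\phi_k=\xi_{k+1}\phi_{k+1}-\xi_k\phi_{k-1}$, where $\xi_k=1/(2\sqrt{4k^2-1})$. Therefore $\|\mathcal V^j\phi_d\|\le(2/d)^j$ for $j\le d/2$. Together with $\|\mathcal V^i\|\le1/i!$, this gives
$$
\|w\|\le1/49+50^{-d/2}e^r\le1/2 .
$$
As $f\perp\phi_d$ and $|\langle e^{zt},\phi_d\rangle|\le\theta$, it follows that $|\tau|\le2|\beta|\theta$ and $\|f-\beta e^{zt}\|\le3|\beta|\theta$. The case $\beta=0$ shows that $\Omega_0-zI$ is invertible. Hence (2.2) is uniquely solvable.

Now let $h=xF$, $\psi(z)=x(zI-N)^{-1}y$ and $\alpha=\max_{|z|=r}|z\psi(z)|$. The contour integral solution of (2.2) gives
$$
x(X-F)=\frac1{2\pi\mathrm i}\oint_{|z|=r}\psi(z)\big(v(\Omega_0-zI)^{-1}-e^{zt}\big)\,dz,
$$
so $\|x(X-F)\|\le3\theta\alpha$. Since $z\psi(z)=\sum_jh^{(j)}(0)z^{-j}$, Cauchy's estimate yields $|h^{(j)}(0)|\le\alpha r^j$. Thus $|\langle h,\phi_{d-1}\rangle|\le\theta\alpha$ and $|xX_{\rm last}|\le4\theta\alpha$.

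It remains to bound $\alpha$. The product $z\psi(z)\det(I-N/z)$ is a polynomial in $1/z$ of degree less than $n$. On $|z|=r$, the determinant has modulus at least $2^{-n}$, and the moduli of its terms sum to at most $(3/2)^n$. Consequently
$$
\alpha\le3^n\sum_{j<n}|h^{(j)}(0)|r^{-j}\le3^n\sum_{j<d}|h^{(j)}(0)|/j! .
$$
The Taylor polynomial of $h$ of degree $d-1$ has norm at most $\|h\|+\theta\alpha$, and the monomial coefficients of $P_k$ have absolute sum at most $6^k$. By Cauchy–Schwarz,
$$
\alpha\le3^nd\,6^d(\|h\|+\theta\alpha)\le7^d(\|h\|+\theta\alpha).
$$
So $\alpha\le2\cdot7^d\|h\|$, and $4\theta\alpha\le2^{-d}\|h\|\le u\|h\|$. ∎

### 3.2 Perturbations of the discretization

Deflation leaves backward errors in $\Omega$ and $C$, which are not part of the data. These errors can be moved into $B$. In qualitative form, this is the structural stability of a generic Brunovský form [3]. A polynomial bound is needed here.

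**Lemma 3.2.** *There are linear maps $E\mapsto Z(E)$ and $E\mapsto K(E)$ on $\mathbb R^{p\times p}$, with norms $\lesssim1$, such that*
$$
\Omega Z-Z\Omega+KC=E,\qquad CZ=0 .
$$
*The matrix $Z(E)$ can be computed with error $\mathcal O(u\|E\|)$ in $O(m^2d^3)$ operations.*

*Proof.* By (2.3), $\Theta=\Omega_0-\frac12v^*v$ is skew-symmetric. For complex $f$,
$$
f\Theta=g',\qquad g=f-\gamma P_d,\qquad\gamma=\tfrac12(f(0)+f(1)),\qquad g(0)=-g(1)=\tfrac12fv^* .
$$
Since $\|f\|\le\|g\|\le\frac12\|g'\|$, every eigenvalue $\mathrm i\omega$ of $\Theta$ has $|\omega|\ge2$.

Fix such an $\omega$, let $\|f\|=1$, and write $g'=\mathrm i\omega f+\zeta$. Multiply by $(2t-1)\bar g'$, integrate, and take imaginary parts. Because
$$
\operatorname{Re}\int_0^1(2t-1)f\bar g'\,dt=|g(0)|^2-\|g\|^2-\frac{2d}{2d+1}|\gamma|^2
$$
and $\|g'\|\le|\omega|+\|\zeta\|$, the result implies
$$
1\le\tfrac14|fv^*|^2+\|\zeta\|(1+\|\zeta\|).\tag{3.1}
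$$
Every unit eigenvector therefore has $|fv^*|\ge2$. Given two orthonormal eigenvectors, apply (3.1) to a unit combination of them with $fv^*=0$. This shows that their eigenvalues differ by more than $1/2$.

In the eigenbasis, $\Theta\otimes I_m=\operatorname{diag}(\mathrm i\omega_jI_m)$ and $C=[v_jI_m]_j$, with $|v_j|\ge2$. Define $m\times m$ blocks by
$$
K_j'=\frac{E_{jj}}{v_j},\qquad Z_{jk}=\frac{E_{jk}-v_kK_j'}{\mathrm i(\omega_j-\omega_k)}\quad(j\ne k),\qquad Z_{kk}=-\frac1{v_k}\sum_{j\ne k}v_jZ_{jk}.
$$
Then $Z$ and $K=K'+\frac12ZC^*$ solve the equations. Transform back and take real parts. All divisors are bounded below, and the separation of the eigenvalues makes the computed eigenbasis accurate to $\mathcal O(u)$. The bounds follow, and the cost is dominated by the changes of basis. ∎

**Proposition 3.3.** *Let $N\in\mathbb R^{n\times n}$ have spectral radius at most $r/2$, and suppose that*
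$$
X(\Omega+E)-NX=y(C+E'),\qquad E,E'=\mathcal O(u).
$$
*Then there is $\widetilde y=y+X\,\mathcal O(u)$ such that, for every row vector $x$,*
$$
\|x(X-e^{Nt}\widetilde y)\|+\|xX_{\rm last}\|\lesssim u\|xX\| .
$$

*Proof.* Let $S_0=I+C^*E'/\|v\|^2$, so that $CS_0=C+E'$. Then $X_0=XS_0^{-1}$ satisfies $X_0(\Omega+E_0)-NX_0=yC$ with $E_0=\mathcal O(u)$.

The equation $J=-E_0(I+Z(J))$ has a solution $J=\mathcal O(u)$, by a Neumann series. With $S=I+Z(J)$ and $K=K(J)$, Lemma 3.2 gives
$$
S\Omega=(\Omega+E_0)S+KC,\qquad CS=C .
$$
Hence $(X_0S)\Omega-N(X_0S)=(y+X_0K)C$. Apply Lemma 3.1 to $X_0S=X(I+\mathcal O(u))$. ∎

### 3.3 Backward error of the deflation

Each stage compresses $A_k$ and $\Omega_k$ and adds an error $\mathcal O(u)$. So at all stages
$$
\|A_k\|\le2a,\qquad\tfrac12(\Omega_k+\Omega_k^*)\ge4aI,\qquad\|\Omega_k\|\le2\|\Omega_1\| .
$$
Likewise $\|B_l\|\le2\|B_k\|$ and $\|C_l\|\le2\|C_k\|$ for $l\ge k$. The operator in (2.4) thus has an inverse of norm at most one, and
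$$
X_k=\sum_{i\ge0}A_k^iB_kC_k\Omega_k^{-i-1}.
$$
The first $q$ terms, kept as a product of two factors with inner dimension $mq$, give $X_k$ with error $\mathcal O(u\|B_k\|\|C_k\|)$.

To make this cheap, $\Omega_k$ is defined as the exact inverse of a stored matrix $\Gamma_k$. The next stored matrix is the Schur complement of the $(1,1)$ entry of $W_k^*\Gamma_kW_k$. That entry is at least $4a/\|\Omega_k\|^2$, so the error committed in $\Omega_{k+1}$ is indeed $\mathcal O(u)$. One stage, including the singular value decomposition of the factored matrix, takes $O(qmp^2)$ operations.

**Lemma 3.4.** *Suppose that, with one fixed exponent,*
$$
\|B_k\|\|C_k\|\lesssim\|B_kC_k\|,\qquad k=1,\dots,j.\tag{3.2}
$$
*Let $V,W$ be the products of the first $j$ reflectors, and let $\widehat X=V\operatorname{diag}(\sigma_1,\dots,\sigma_j,X_{j+1})W^*$. Then $\widehat X\widetilde\Omega-\widetilde A\widehat X=\widetilde B\widetilde C$, where*
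$$
\widetilde A=A_1+\mathcal O(u),\quad\widetilde\Omega=\Omega_1+\mathcal O(u),\quad\widetilde B=B_1+\mathcal O(u\|B_1\|),\quad\widetilde C=C_1+\mathcal O(u\|C_1\|).
$$
*The trailing columns of $\widetilde CW$ form $C_{j+1}$. For $k\le j$, row $k$ of $V^*\widetilde B$ is the first row of $V_k^*B_k$.*

*Proof.* By (2.4) and (3.2), $\|B_k\|\|C_k\|\lesssim\|X_k\|$. So $X_k$ is computed with relative error $\mathcal O(u)$, and
$$
V_k^*X_kW_k=\operatorname{diag}(\sigma_k,X')+\mathcal O(u\sigma_k),\qquad\|X'\|\le\sigma_k .
$$
The trailing block of (2.4) shows that $X'$ satisfies the equation of stage $k+1$ with residual $\mathcal O(u\sigma_k)$. Hence
$$
V_k^*X_kW_k=\operatorname{diag}(\sigma_k,X_{k+1})+\mathcal O(u\sigma_k),\qquad\|X_{k+1}\|\le(1+\mathcal O(u))\sigma_k.\tag{3.3}
$$
In particular, $\sigma_l\le2\sigma_k$ for $k\le l\le j$.

Let $b$ be the first row of $V_k^*B_k$ and $g$ the first column of $C_kW_k$. Starting from the unperturbed quantities of stage $j+1$, define for $k=j,\dots,1$
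$$
\widehat X_k=V_k\operatorname{diag}(\sigma_k,\widehat X_{k+1})W_k^*,\qquad\widetilde B_k=V_k\begin{bmatrix}b\\\widetilde B_{k+1}\end{bmatrix},\qquad\widetilde C_k=[g,\ \widetilde C_{k+1}]W_k^* .
$$
The local errors add, so
$$
\widehat X_k-X_k=\mathcal O(u\sigma_k),\qquad\widetilde B_k-B_k=\mathcal O(u\|B_k\|),\qquad\widetilde C_k-C_k=\mathcal O(u\|C_k\|).\tag{3.4}
$$

Write $a_{il}$ and $\omega_{il}$, $i,l\in\{1,2\}$, for the blocks of $V_k^*A_kV_k$ and $W_k^*\Omega_kW_k$. By (2.4), (3.3) and (3.4), the three equations
$$
\sigma_k\omega_{11}-a_{11}\sigma_k=bg,\qquad\widehat X_{k+1}\omega_{21}-a_{21}\sigma_k=\widetilde B_{k+1}g,\qquad\sigma_k\omega_{12}-a_{12}\widehat X_{k+1}=b\widetilde C_{k+1}\tag{3.5}
$$
hold up to $\mathcal O(u\sigma_k)$. Changes of size $\mathcal O(u)$ in $a_{11}$, $a_{21}$ and $\omega_{12}$ make them exact.

Make these changes, replace the $(2,2)$ blocks by $\widetilde A_{k+1}$ and $\widetilde\Omega_{k+1}$, and rotate back to obtain $\widetilde A_k$ and $\widetilde\Omega_k$. By descending induction, $\widehat X_k\widetilde\Omega_k-\widetilde A_k\widehat X_k=\widetilde B_k\widetilde C_k$. The $(2,2)$ blocks do not occur in (3.5), so these changes also merely add. ∎

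**Proposition 3.5.** *After step 1 of Algorithm 1, the stored matrices represent, at shift $\mu$ and with error $\lesssim u$, a pair*
$$
\big(Q^*AQ+\mathcal O(u),\ Q^*B+\mathcal O(u\|B\|)\big),
$$
*where $Q$ is orthogonal and is stored with error $\mathcal O(u)$.*

*Proof.* It is first shown by induction that $C_kC_k^*\ge I$. This gives (3.2) with the fixed factor $2\|C\|$. The case $k=1$ is clear. If the claim holds for $k\le j$, then Lemma 3.4 applies, and so does Proposition 3.3 with $N=\widetilde A-\mu I$.

The first $j$ rows of $W^*$ are unit vectors in the row space of $\widehat X$, so their last blocks are $\mathcal O(u)$. Comparing last blocks in $\widetilde C=(\widetilde CW)W^*$ and using (2.3) gives
$$
-2\sqrt{2d-1}\,I_m=C_{j+1}J+\mathcal O(u)
$$
for a submatrix $J$ of $W^*$. As $\|J\|\le1$, the claim holds for $k=j+1$.

Now take $j=n$ and apply Proposition 3.3, with $x$ running through the rows of $\Sigma^{-1}V^*$. Up to the final permutation, the represented pair is $(V^*\widetilde AV,V^*\widetilde y)$. Here $\widetilde y=B+\mathcal O(u\|B\|)$, because $\|\widehat X\|\lesssim\|B\|$. ∎

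### 3.4 Backward error of the continuation

Step (a) worsens the conditioning of $Y$, and step (b) restores it. The one-sided Jacobi method [8] would be the natural practical tool. The following construction avoids any assumption on its convergence.

**Lemma 3.6.** *Let $\Sigma$ be a grading, and let $Y\in\mathbb R^{n\times l}$, $l\le p$, have full row rank with $\|Y\|,\|Y^+\|\lesssim1$. In $O(n^2l)$ operations one can compute a grading $\Sigma_+$ and, with errors $\mathcal O(u)$, an orthogonal matrix $S$ and the matrix $T=\Sigma_+^{-1}S\Sigma$, such that the singular values of $TY$ lie in $[3/4,4/3]$. In particular, $\|T^{\pm1}\|\lesssim1$.*

*Proof.* Let $H$ be the computed lower Cholesky factor of $YY^*$. The rows of $H^{-1}Y$ are orthonormal up to $\mathcal O(u)$, so it suffices to treat $H$ in place of $Y$. Put
$$
\kappa=2\max(\|H\|_F,\|H^{-1}\|_F),\qquad\delta=\frac1{5n\kappa^2},\qquad\theta=\Big(\frac\delta{2\kappa^3}\Big)^2 .
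$$
Three orthogonal transformations are applied.

*First transformation.* Compute a QR factorization $S_1\Sigma H\Sigma^{-1}=R$, and let $U=S_1\Sigma H=R\Sigma$. By (T), the matrices $U\Sigma^{-1}=R$ and $\Sigma^{-1}U=\Sigma^{-1}R\Sigma$, and their inverses, have Frobenius norms at most $\kappa/2$.

*Second transformation.* Put index $i$ in group $b$ if $\sigma_i\in(\theta^{b+1},\theta^b]$, and let $U_D$ be the block diagonal part of $U$. Compute blockwise a singular value decomposition $U_D=S_2^*\Sigma_2P$. The entries $s_i$ of $\Sigma_2$ in group $b$ lie in $[\theta^{b+1}/\kappa,\kappa\theta^b]$.

The matrix $H_2=\Sigma_2^{-1}S_2UP^*$ is block upper triangular with identity diagonal blocks, and
$$
H_2=PU_D^{-1}UP^*,\qquad\Sigma_2H_2\Sigma_2^{-1}=S_2UU_D^{-1}S_2^* .
$$
Since $U_D^{-1}$ is the block diagonal part of $U^{-1}$, it follows that
$$
\|H_2^{\pm1}\|\le\kappa^2,\qquad|(H_2)_{ij}|\le\kappa^2s_j/s_i .
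$$
Suppose that an off-diagonal entry $(H_2)_{ij}$ has modulus at least $\delta$, with $i$ in group $b$. Then $j$ is in a later group, so
$$
s_j\le\kappa\theta^{b+1},\qquad s_i\ge\theta^{b+1}/\kappa,\qquad s_j\ge\delta s_i/\kappa^2 .
$$
Both $s_i$ and $s_j$ are therefore within a factor $\kappa^3/\delta<\theta^{-1/2}$ of $\theta^{b+1}$.

*Third transformation.* Regroup the indices according to $s_i\in(\theta^{b+1/2},\theta^{b-1/2}]$, and let $H_D$ be the corresponding block diagonal part of $H_2$. By the preceding paragraph, $\|H_2-H_D\|\le n\delta$. So the singular values of $H_D^{-1}H_2$ lie in $[5/6,5/4]$. Compute blockwise $\Sigma_2H_D=S_3^*\Sigma_+P'$, sort $\Sigma_+$, and let $S=S_3S_2S_1$. Then $TH=P'H_D^{-1}H_2P$, as required.

*Rounding errors.* The QR factorization is applied to a matrix with condition number $\lesssim1$. Hence $S_1$, $R$ and $\Sigma^{-1}S_1\Sigma=(\Sigma^{-1}R\Sigma)H^{-1}$ are computed to within $\mathcal O(u)$.

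Within each group, all scaling factors have ratios $\lesssim1$. The backward errors of the singular value decompositions therefore change $\Sigma^{-1}U$, $U\Sigma^{-1}$ and $H_2$ by $\mathcal O(u)$, which the margins above absorb. For the same reason, the other two factors $\Sigma_2^{-1}S_2\Sigma$ and $\Sigma_+^{-1}S_3\Sigma_2$ of $T$ are computed to within $\mathcal O(u)$. ∎

Steps (a) and (b) multiply the error by a polynomial factor. Steps (c) and (d) prevent these factors from compounding.

**Lemma 3.7.** *Let $(\widehat A,\Sigma,Y)$ represent $(\widetilde A,\widetilde B)$ at shift $\nu$ with error $\eta\in[u,\sqrt u]$. Assume that $\|\widetilde A\|\le3a/2$ and that the singular values of $Y$ lie in $[2/3,3/2]$. After steps (c) and (d), the stored matrices represent a pair*
$$
\big(\widetilde A+\mathcal O(\eta),\ \widetilde B+\Sigma\,\mathcal O(\eta)\big)
$$
*with error $\lesssim u$, where the exponents do not depend on $\eta$. The change in $Y$ is $\mathcal O(\eta)$.*

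*Proof.* Let $\widetilde N=\Sigma^{-1}\widetilde A\Sigma-\nu I$ and $\widetilde y=\Sigma^{-1}\widetilde B$, and let $X$ solve (2.2) for this pair. By Lemma 3.1, $X=Y+\mathcal O(\eta)$ and $\|X_{\rm last}\|\le3u$.

If $w=xX+zC$, then the last block gives $2\|z\|\le\|w\|+3u\|x\|$, and also $\|x\|/3\le\|w\|+\|C\|\|z\|$. So $\begin{bmatrix}X\\C\end{bmatrix}$ has full row rank and a pseudoinverse of norm $\lesssim1$. Since
$$
X\Omega=[\widetilde N,\ \widetilde y]\begin{bmatrix}X\\C\end{bmatrix},
$$
the norms of $\widetilde N$ and $\widetilde y$ are $\lesssim1$, and step (c) finds both matrices to within $\mathcal O(\eta)$.

After merging, (2.1) shows that the exact matrix $\widetilde A_+=\Sigma N\Sigma^{-1}+\nu I$ equals $\widetilde A+\mathcal O(\eta)$. In particular, $N$ has spectral radius at most $10a\le r/2$. The new $\widehat A$ equals $\widetilde A_++\mathcal O(u)$.

The exact residual $D$ is $\mathcal O(\eta)$. With $Z=Z(Y^+D)$ and $K=K(Y^+D)$, Lemma 3.2 gives the identity
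$$
Y(I+Z)\Omega-NY(I+Z)=(y+YK)C+DZ .
$$
Here $DZ=\mathcal O(\eta^2)=\mathcal O(u)$, and the computed update is $Y_+=Y(I+Z)+\mathcal O(u)$. As $Y_+$ is well conditioned,
$$
Y_+(\Omega+E)-NY_+=(y+YK)C,\qquad E=\mathcal O(u).
$$
Proposition 3.3 provides $\widetilde y_+=\widetilde y+\mathcal O(\eta)$ with $\|Y_+-e^{Nt}\widetilde y_+\|\lesssim u$. The new pair is $(\widetilde A_+,\Sigma\widetilde y_+)$. ∎

### 3.5 Backward error of the Gramian

The rounding errors in the output itself amount to a change of coordinates.

**Lemma 3.8.** *Let $\Sigma$ be a grading, $Q$ orthogonal, and $M$ positive definite with $\|M^{\pm1}\|\lesssim1$. Carry out step 3 with approximations of $Q$ and of $M$, in place of $YY^*$, that are accurate to $\mathcal O(u)$. Then $\widehat U^*\widehat U=S(\Sigma M\Sigma)S^*$ with $S=Q+\mathcal O(u)$.*

*Proof.* Let $H$ be the exact Cholesky factor of $M$, and let $L=\Sigma H\Sigma^{-1}$. By (T), $\|L^{\pm1}\|\lesssim1$, and $L$ is computed to within $\mathcal O(u)$. Thus
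$$
\widehat U^*=(QL+\mathcal O(u))\Sigma=(Q+\mathcal O(u))L\Sigma=S\Sigma H.\qquad∎
$$

**Theorem 3.9.** *There is an absolute constant $c_0$ with the following property. Let $A\in\mathbb R^{n\times n}$ with $\|A\|\le a$, let $0\ne B\in\mathbb R^{n\times m}$ with $m\le n$, and suppose that $\varepsilon=(n+a+q)^{c_0}u\le1$. In the arithmetic of Section 2.1, Algorithm 1 returns $\widehat U$ such that*
$$
\widehat U^*\widehat U=G(A+\Delta A,B+\Delta B),\qquad\|\Delta A\|\le\varepsilon,\qquad\|\Delta B\|\le\varepsilon\max(\|B\|,\|\widehat U\|).
$$
*It uses $O\big((qm+a)m^2(n+a+q)^3\big)$ operations.*

*Proof.* Let $\eta_0\lesssim u$ be the larger of the error bounds in Proposition 3.5 and Lemma 3.7. Suppose that $(\widetilde A,\widetilde B)$ is represented at shift $\nu+1$ with error $\eta_0$.

The function $\Sigma^{-1}e^{(\widetilde A-\nu I)t}\widetilde B$ is $e^t$ times the represented trajectory, so its singular values lie in $[1/3,6]$. By Lemma 3.1, it is within $6u$ of a polynomial of degree less than $d$. Step (a) therefore approximates it to within $e\eta_0+\mathcal O(u)$.

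By Lemma 3.6, step (b) produces a representation of $(S\widetilde AS^*,S\widetilde B)$ at shift $\nu$ with a fixed error bound $\eta_1\lesssim u$, which may be assumed to lie in $[u,\sqrt u]$. By Lemma 3.7, steps (c) and (d) return the error to $\eta_0$. They change $\widetilde A$ by $\mathcal O(u)$ and $\widetilde B$ by $\mathcal O(u\|\Sigma\|)$. These changes add over the $\mu$ steps, so the hypothesis $\|\widetilde A\|\le3a/2$ persists. The errors in the stored $Q$ also add.

At every step, $\|\Sigma\|$ is within a factor $3$ of $\|e^{(\widetilde A-\nu I)t}\widetilde B\|$. The latter norm does not decrease in steps (a) and (b), and it changes by a factor $1+\mathcal O(u)$ in steps (c) and (d). Every intermediate $\Sigma$ is thus bounded in norm by a constant times the final one.

The final pair consequently satisfies
$$
\widetilde A=Q^*AQ+\mathcal O(u),\qquad\widetilde B=Q^*B+\mathcal O\big(u\max(\|B\|,\|\Sigma\|)\big),
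$$
and $G(\widetilde A,\widetilde B)=\Sigma M\Sigma$ with $M=YY^*+\mathcal O(u)$. Lemma 3.8 gives
$$
\widehat U^*\widehat U=S\,G(\widetilde A,\widetilde B)S^*=G(S\widetilde AS^{-1},S\widetilde B),\qquad S=Q+\mathcal O(u),
$$
as well as $\|\Sigma\|\lesssim\|\widehat U\|$. The bounds follow once $c_0$ is large enough.

The deflation costs $O(nqmp^2)$ operations, and each of the $8a$ continuation steps costs $O(m^2d^3)$. ∎

**Remark 3.10 (growth).** Let $h=\max_{0\le t\le1}\|e^{At}\|$, and suppose that $\varepsilon h\le1/4$. Gronwall's inequality gives $\rho\le he^{1/4}(1+\varepsilon\rho)$, so $\rho\le2h$. In particular, $\rho\le2$ when $A+A^*\le0$ and $\varepsilon\le1/4$.

**Remark 3.11 (triangular factors).** The output is $\Sigma$ times a well-conditioned matrix, and it is not triangular. Householder QR with column pivoting returns the exact triangular factor of $(\widehat U+\Delta U)\Pi$, where $\Pi$ is a permutation. Each row of $\Delta U$ has relative size $\lesssim gu$, with $g$ the row-wise growth factor [4]. Hence $\widehat U+\Delta U=\widehat U(I+\mathcal O(gu))$, which is again a change of coordinates. If $g\varepsilon\le1$, a pivoted Cholesky factor is thus obtained with $\varepsilon$ replaced by $g\varepsilon$, after enlarging $c_0$.

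## 4 Forward error analysis

The factorial decay (1.2) does not by itself make the small eigenvalues of $G$ sensitive to the data. The backward error bound therefore yields relative accuracy.

**Theorem 4.1.** *Let $\|A\|\le a=1$, $\|B\|=1$ and $n=m\ell$. Suppose that $\mathcal C=[B,AB,\dots,A^{\ell-1}B]$ is invertible, and let $\kappa=\|\mathcal C^{-1}\|$. There is an absolute constant $c_1$ such that, if $\Lambda^{c_1}\kappa^3u\le1$, the output of Algorithm 1 satisfies*
$$
|\lambda_k(\widehat U^*\widehat U)-\lambda_k(G(A,B))|\le\Lambda^{c_1}\kappa^3u\,\lambda_k(G(A,B)),\qquad k=1,\dots,n .
$$

*Proof.* By Theorem 3.9 and Remark 3.10, $\widehat U^*\widehat U=G(\widetilde A,\widetilde B)$ for a pair within $\mathcal O(u)$ of $(A,B)$. The two pairs are compared through their controller forms [15].

Write $A^\ell B=\sum_{i<\ell}A^iB\gamma_i$ and $\gamma=[\gamma_0,\dots,\gamma_{\ell-1}]$, and define
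$$
\Psi_j=A^{\ell-j}B-\sum_{i=j}^{\ell-1}A^{i-j}B\gamma_i,\qquad\Psi=[\Psi_1,\dots,\Psi_\ell].
$$
Then $\Psi_0=0$, $\Psi_\ell=B$ and $A\Psi_j=\Psi_{j-1}+B\gamma_{j-1}$. If $w$ is the last block row of $\mathcal C^{-1}$, this recursion gives $wA^{i-1}\Psi_j=\delta_{ij}I$. So $\Psi^{-1}$ has the block rows $wA^{i-1}$, and $\|\Psi^{\pm1}\|\lesssim\kappa$.

Passing to $(\widetilde A,\widetilde B)$ changes $\gamma$ and $\Psi^{-1}$ by $\mathcal O(\kappa^2u)$. Thus $S=\Psi\widetilde\Psi^{-1}=I+\mathcal O(\kappa^3u)$, and
$$
S\widetilde B=B,\qquad S\widetilde AS^{-1}=A+BK,\qquad K=(\widetilde\gamma-\gamma)\Psi^{-1}=\mathcal O(\kappa^3u).
$$
Let $F=e^{At}B$ and $F_K=e^{(A+BK)t}B$. Variation of constants gives
$$
F_K(t)-F(t)=\int_0^tF(t-s)KF_K(s)\,ds .
$$
By Young's inequality, $\|x(F_K-F)\|\le e^2\|K\|\|xF\|$ for every $x$. Since $\widehat U^*\widehat U=S^{-1}F_KF_K^*S^{-*}$, the Courant–Fischer theorem completes the proof. ∎

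For the chain of integrators in Experiment 0 of [17], written in any orthonormal basis, $\kappa=1$. The theorem covers all its eigenvalues, although $\lambda_n/\lambda_1\le((n-1)!)^{-2}$.

## 5 The infinite horizon

For $G_\infty$ there is no discretization. A residual can be absorbed in $A$, and this removes the growth factor. The shift must now be reduced geometrically, and the next lemma determines the admissible rate. Its resolvent estimate is an argument of Davies and Simon [5]. In this section $a=1$ and $\mu=8$.

**Lemma 5.1.** *Let $N$ be Hurwitz with spectral radius at most $2$, and let $0<\nu\le\mu$. Suppose that the eigenvalues of $M_\nu=G_\infty(N-\nu I,y)$ lie in $[1/4,4]$. Then $\|N\|,\|y\|\lesssim1$. If $(1-\frac1{4n})\nu\le\nu'\le\nu$, the eigenvalues of $M_{\nu'}$ lie in $[1/4,16n]$, and the Lyapunov operator of $N-\nu'I$ has an inverse of norm $\lesssim1/\nu$.*

*Proof.* After the similarity given by $M_\nu^{1/2}$, one may assume that $M_\nu=I$. Then $N_0=N-\nu I$ satisfies $N_0+N_0^*=-yy^*$. Taking traces bounds $y$. In a Schur basis, the nonzero off-diagonal entries of $N_0$ are entries of $-yy^*$, which bounds $N$.

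In the same basis, $J=(\mathrm i\omega I-N_0)^{-1}$ is triangular, with $J+J^*\ge0$ and $|J_{jj}|\le1/\nu$. The $2\times2$ principal minors of $J+J^*$ give $|J_{jk}|\le2/\nu$. Hence $\|J\|\le2n/\nu$.

With $h=\nu-\nu'$, the resolvent of $N_0+hI$ is $(I-hJ)^{-1}J$, and $\|(I-hJ)^{-1}\|\le2$. Plancherel's theorem gives $\operatorname{tr}M_{\nu'}\le4n$, and clearly $M_{\nu'}\ge M_\nu$.

Finally, $J=(I+\nu J)((\mathrm i\omega+\nu)I-N_0)^{-1}$ and $\|e^{N_0t}\|\le1$. So, for every vector $x$,
$$
\int_0^\infty\|e^{(N_0+hI)t}x\|^2dt\le4(1+2n)^2\int_0^\infty\|e^{(N_0-\nu I)t}x\|^2dt\le\frac{2(1+2n)^2}\nu\|x\|^2 .
$$
This bounds the integral formula for the inverse Lyapunov operator. ∎

**Theorem 5.2.** *There are an absolute constant $c_0$ and a deterministic algorithm with the following property. Let $\varepsilon=(n+1+q)^{c_0}u$, let $0\ne B\in\mathbb R^{n\times m}$ with $m\le n$, and suppose that $A+E$ is Hurwitz for every real $E$ with $\|E\|\le\varepsilon\|A\|$. In the arithmetic of Section 2.1, the algorithm takes $O(qn^4)$ operations and returns $\widehat U$ such that*
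$$
\widehat U^*\widehat U=G_\infty(A+\Delta A,B+\Delta B),\qquad\|\Delta A\|\le\varepsilon\|A\|,\qquad\|\Delta B\|\le\varepsilon\|B\| .
$$

*Proof.* The hypothesis forces $\varepsilon<1$. Scale $A$ and $B$ by powers of four so that their norms lie in $[1/8,1]$.

*The stored quantities.* The algorithm stores a grading $\Sigma$, a shift $\nu$, an approximation of an orthogonal matrix $Q$, and a pair $(N,y)$. These define the exact pair
$$
\widetilde A=\Sigma N\Sigma^{-1},\qquad\widetilde B=\Sigma y .
$$
Whenever the four matrices $\widetilde A,\widetilde B,N,y$ are known to within $\mathcal O(u)$, a new stored pair is formed by merging. For $N$ this is done as in Section 2.1. Row $i$ of $y$ is taken from $\Sigma^{-1}\widetilde B$ if $\Sigma_{ii}>1$, and is left alone otherwise. All four exact matrices then change by $\mathcal O(u)$.

Two invariants are maintained:

- $(\widetilde A,\widetilde B)=(Q^*AQ,Q^*B)+\mathcal O(u)$, so that $N$ is Hurwitz by hypothesis;
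- the eigenvalues of $M_\nu=G_\infty(N-\nu I,y)$ lie in $[1/4,4]$.

*Initialization.* Run the deflation with $A_1=A$ and $B_1=B$, keeping
$$
\Omega_k=2\mu I-A_k^*,\qquad C_k=B_k^*,\qquad W_k=V_k .
$$
Compute $X_k$ by the Bartels–Stewart method and use its dominant eigenpair. The bounds at the start of Section 3.3 remain valid, and (3.2) holds with equality.

In (3.5), the third equation is now the transpose of the second. The correction in the first can be shared equally between $a_{11}$ and $\omega_{11}$. So Lemma 3.4 holds with $\widetilde\Omega=2\mu I-\widetilde A^*$ and $\widetilde C=\widetilde B^*$.

In the basis $Q=V$, permuted so that the $\sigma_k$ decrease, the resulting pair has $G_\infty(\widetilde A-\mu I,\widetilde B)=\Sigma^2$ with $\Sigma=\operatorname{diag}(\sqrt{\sigma_k})$. By the last assertion of Lemma 3.4 and the bound $\|B_k\|^2\lesssim\sigma_k$, the matrix $y=\Sigma^{-1}\widetilde B$ has norm $\lesssim1$ and is known to within $\mathcal O(u)$. The upper triangle of $N$ is known to the same accuracy by (T). The lower triangle then follows from $N+N^*=2\mu I-yy^*$.

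Rounding $\Sigma$ and merging change $M_\mu=I$ by $\mathcal O(u)$, by Lemma 5.1. Both invariants therefore hold at $\nu=\mu$.

*Continuation.* Let $\nu_*=\Lambda^{c_2}u$, where $c_2$ is a sufficiently large absolute constant. While $\nu\ge\nu_*$, put $\nu'=(1-\frac1{5n})\nu$ and compute $M_{\nu'}$ by the Bartels–Stewart method. By Lemma 5.1, the error is $\mathcal O(u/\nu)$.

Apply Lemma 3.6 to a Cholesky factor of the computed matrix. For large $c_2$, the eigenvalues of $TM_{\nu'}T^*$ lie in $[1/2,2]$. Compute
$$
S\widetilde AS^*,\qquad S\widetilde B,\qquad TNT^{-1},\qquad Ty
$$
to within $\mathcal O(u)$, replace $(\Sigma,Q,\nu)$ by $(\Sigma_+,QS^*,\nu')$, and merge. By Lemma 5.1 applied to $(TNT^{-1},Ty)$, merging changes the Gramian $TM_{\nu'}T^*$ by $\mathcal O(u/\nu)$. So the second invariant is restored.

None of these exponents depends on $c_2$. There are $O(nq)$ steps and their changes in $(\widetilde A,\widetilde B)$ add, so the first invariant also persists.

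*Termination.* Now $\nu_*/2\le\nu<\nu_*$. Compute a symmetric approximation $M$ of $M_\nu$ by the Bartels–Stewart method. Its eigenvalues lie in $[1/5,5]$, and
$$
D=(N-\nu I)M+M(N-\nu I)^*+yy^*=\mathcal O(u).
$$
Let $M=HH^*$ with $H$ lower triangular, and write $H^{-1}DH^{-*}=L+L^*$ with $L$ lower triangular. Then
$$
N'=N-\nu I-HLH^{-1}\qquad\text{satisfies}\qquad N'M+MN'^*+yy^*=0 .
$$
The correction $N'-N$ is lower triangular and $\mathcal O(u)$. By (T), $A'=\Sigma N'\Sigma^{-1}=\widetilde A+\mathcal O(u)$, so $A'$ is Hurwitz by hypothesis. Therefore $\Sigma M\Sigma=G_\infty(A',\widetilde B)$.

Lemma 3.8 now gives $\widehat U^*\widehat U=G_\infty(SA'S^{-1},S\widetilde B)$ with $S=Q+\mathcal O(u)$, and the bounds follow for large $c_0$. Each of the $n$ deflation stages and $O(nq)$ continuation steps costs $O(n^3)$ operations. ∎

## 6 Conclusions

A square-root factor of a controllability Gramian can be computed in working precision so that it is exact for a perturbed time-invariant system, however ill conditioned the Gramian is. For the Lyapunov equation, this holds with small relative perturbations as soon as $A$ remains Hurwitz under perturbations of that size.

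For the finite horizon there are two qualifications. The bound on $\Delta B$ contains the growth factor $\rho$. The error bounds and the cost are polynomial in $\max(1,\|A\|)$, so the bound on $\Delta A$ is absolute when $A$ is small. Whether these qualifications can be removed is left open.

The exponents and the degree $d$ were chosen to keep the proofs short. The bounds are not meant as numerical estimates in double precision, and the algorithms have not been tested numerically.

## References

1. R. H. Bartels and G. W. Stewart, *Solution of the matrix equation AX + XB = C*, Comm. ACM 15 (1972).
2. B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl. 38 (2017).
3. P. Brunovský, *A classification of linear controllable systems*, Kybernetika 6 (1970).
4. A. J. Cox and N. J. Higham, *Stability of Householder QR factorization for weighted least squares problems*, in Numerical Analysis 1997, Longman, 1998.
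5. E. B. Davies and B. Simon, *Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle*, J. Approx. Theory 141 (2006).
6. J. Demmel, *Accurate singular value decompositions of structured matrices*, SIAM J. Matrix Anal. Appl. 21 (1999).
7. J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić and Z. Drmač, *Computing the singular value decomposition with high relative accuracy*, Linear Algebra Appl. 299 (1999).
8. J. Demmel and K. Veselić, *Jacobi's method is more accurate than QR*, SIAM J. Matrix Anal. Appl. 13 (1992).
9. M. Fasi and B. Hashemi, *Conditioning of solutions to the Sylvester equation*, arXiv:2609.04050, 2026.
10. I. Gohberg, T. Kailath and V. Olshevsky, *Fast Gaussian elimination with partial pivoting for matrices with displacement structure*, Math. Comp. 64 (1995).
11. S. J. Hammarling, *Numerical solution of the stable, non-negative definite Lyapunov equation*, IMA J. Numer. Anal. 2 (1982).
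12. T. S. Haut and G. Beylkin, *Fast and accurate con-eigenvalue algorithm for optimal rational approximations*, SIAM J. Matrix Anal. Appl. 33 (2012).
13. N. J. Higham, *Perturbation theory and backward error for AX − XB = C*, BIT 33 (1993).
14. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.
15. D. G. Luenberger, *Canonical forms for linear multivariable systems*, IEEE Trans. Automat. Control 12 (1967).
16. G. Moore, *Orthogonal polynomial expansions for the matrix exponential*, Linear Algebra Appl. 435 (2011).
17. T. Stillfjord and F. Tronarp, *Computing the matrix exponential and the Cholesky factor of a related finite horizon Gramian*, arXiv:2310.13462.
18. E. Trélat and E. Zuazua, *Two-term small-time spectral expansions for controllability Gramians*, arXiv:2609.37077, 2026.
19. C. F. Van Loan, *Computing integrals involving the matrix exponential*, IEEE Trans. Automat. Control 23 (1978).
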